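# The Sharp Load Threshold for Multiple Solutions of a Kirchhoff-Type Variational Inequality under a One-Sided Bound on the Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a load $\mu p$ can be before the Kirchhoff-type variational inequality of Wang, Wu, and Zhou, with nonlinearity $\lambda f$ and $\lambda$ large, loses its multiple solutions. Suppose that near zero the primitive of $f$ is bounded above by a supercritical power if $N\ge3$, or by zero if $N=2$. Under their growth and positivity assumptions, made compatible with the obstacle, three solutions exist below an explicit threshold of order $\lambda^{-(N-2)/4}$ or $(\log\lambda)^{-1/2}$, respectively. For this class of nonlinearities the threshold is asymptotically sharp, including its constant. For every smooth bounded domain, positive Hölder continuous load, and strictly monotone Kirchhoff term, we construct nonlinearities for which the solution is unique just above the threshold when the obstacle is high enough. They depend on $\lambda$ but satisfy the hypotheses uniformly.

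## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a smooth bounded domain, let $\psi:\Omega\to[0,\infty)$ be measurable, and set

$$\mathcal K_\psi=\{u\in H_0^1(\Omega):u\le\psi\text{ a.e.}\}.\tag{1}$$

Write $\|u\|=\|\nabla u\|_{L^2}$, let $\|\cdot\|_*$ be the dual norm, and let $2^*=2N/(N-2)$, with $2^*=\infty$ if $N=2$. Wang, Wu, and Zhou [1] studied a control problem whose states are the solutions $u\in\mathcal K_\psi$ of

$$h(\|u\|)\int_\Omega\nabla u\cdot\nabla(v-u)\,dx\ge\int_\Omega\big(\lambda f(x,u)+\mu p\big)(v-u)\,dx,\qquad\forall v\in\mathcal K_\psi.\tag{2}$$

Here $\lambda,\mu>0$, and the load $p=-\tau(w)$ is produced by the control $w$. As in [1], we always assume that $(h_1)$ $h$ is continuous, $(h_2)$ $h>a>0$, and $(h_3)$ $h(t)/t^2\to b>0$ as $t\to\infty$. For uniqueness we also use

$(h_4)$ $th(t)$ is strictly increasing on $[0,\infty)$.

The model $h(t)=a+bt^2$, with a smaller constant in $(h_2)$, has all four properties.

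Let $F$ be the primitive of $f$. The multiplicity theorem [1, Theorem 3] assumes the one-sided bound $F(x,t)\le C|t|^\gamma$ near $t=0$, with $\gamma>2$. It asserts that (2) has two solutions for $\lambda>\lambda_*$ and $\mu<\mu_*$. The number $\mu_*$ in its proof depends on $\lambda$ and has order $\lambda^{-1/(\gamma-2)}$. The proof also uses the embedding $H_0^1\subset L^\gamma$, which requires $\gamma\le2^*$. We ask how large $\mu$ can really be.

Optimal control of a Kirchhoff equation was studied by Delgado et al. [2]. Ricceri [3] obtained three solutions of Kirchhoff problems with two parameters, for sufficiently small perturbations. Iannizzotto [4] proved theorems of this kind for nonsmooth functionals. Bonanno and Chinnì [5] gave an explicit sufficient interval for $\mu$ in a one-dimensional problem. For pure powers, Tarantello [6] gave a smallness condition on the load, and the preprint [7] studies extremal parameters of a nonhomogeneous Kirchhoff problem. The preprint [8] constructs Kirchhoff coefficients and a source with exactly three solutions. We know of no earlier result that matches such a sufficient condition by uniqueness, with the same constant, in a class defined by a bound on $F$.

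Our purpose is to prove such a result. Suppose that $F\le G$, where $G$ is admissible in the sense of Definition 1. This covers all $\gamma>2^*$ when $N\ge3$, and covers $F\le0$ for $|t|\le t_*$ when $N=2$. With $S_G$ as in (4), put

$$\Theta(\lambda)=\begin{cases}h(0)\sqrt{\dfrac2N}\left(\dfrac{h(0)}{2^*S_G\,\lambda}\right)^{(N-2)/4},&N\ge3,\\[3mm] h(0)\,t_*\sqrt{\dfrac{4\pi}{\log\lambda}},&N=2.\end{cases}\tag{3}$$

For large $\lambda$ we prove the following.

- Under $(f_1)$, $(f_2)$, and $(f_4)$ below, there are three solutions if $\mu\|p\|_*\le(1-\varepsilon)\Theta(\lambda)$ (Theorem 2).
- Assume $(h_4)$, and fix any positive Hölder continuous $p$. There are nonlinearities $f_\lambda$, satisfying the same hypotheses with constants independent of $\lambda$, for which there is exactly one solution if $\mu\|p\|_*\ge(1+\varepsilon)\Theta(\lambda)$, $\mu\le\mu_0$, and the obstacle is high enough (Theorem 3).
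- For $\gamma\le2^*$, three solutions exist up to the order $\lambda^{-1/(\gamma-2)}$, and one fixed $f$ shows that this order is optimal (Theorems 2 and 4). In particular, $\mu_*$ in [1] cannot be independent of $\lambda$.

For a bounded load one might expect a solution of height $O(\mu)$ to survive until $\mu\approx\lambda^{-1/(\gamma-2)}$, whatever $\gamma$ is. This is true under a two-sided bound on $F$ (Remark 2). Under the one-sided bound it fails, even if $p\equiv1$ and $F\le0$ for $|t|\le1$. The negative part of $F$ can store the work of the load, and thin fronts can carry almost all of this work to one point, where it raises a spike.

The constant $S_G$ is the generalized Sobolev constant of Flucher and Müller [9]. We compare solutions by Serrin's sweeping principle, as in Clément and Sweers [10]. The decomposition into squares in Lemma 3 is modelled on Nash's decomposition of a metric [11].

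Section 2 collects the hypotheses and tools. Section 3 proves multiplicity. Section 4 constructs the nonlinearities, and Section 5 proves sharpness.

## 2. Preliminary

Let $F(x,t)=\int_0^tf(x,s)\,ds$. We use the following hypotheses.

$(f_1)$ $f$ is a Carathéodory function.

$(f_2)$ $|f(x,t)|\le\alpha(1+|t|^{q-1})$, where $1<q<\min\{4,2^*\}$.

$(f_3)$ $F(x,t)\le C_0|t|^\gamma$ for $|t|\le t_0$, where $t_0>0$ and $\max\{2,q\}<\gamma<\infty$.

$(f_4)$ There are constants $u_0,F_0>0$ and a ball in $\Omega$ on which $F(x,u_0)>F_0$ and $\psi\ge u_0$.

**Remark 1.** These are the hypotheses of [1], except for the condition $\psi\ge u_0$. Some such condition is necessary. If $\psi\equiv0$, $p=0$, and $f=0$ for $t\le0$, then taking $v=0$ in (2) gives $u=0$.

**Definition 1.** Let $G\not\equiv0$ be continuous, even, and nondecreasing on $[0,\infty)$, with $G(0)=0$. For $N\ge3$, we call $G$ *admissible* if $G(t)/|t|^{2^*}$ is bounded and tends to $0$ as $t\to0$. We then set

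$$S_G=\sup\Big\{\|\nabla v\|_{L^2}^{-2^*}\int_{\mathbb R^N}G(v)\,dx:\ 0\ne v\in C_c^\infty(\mathbb R^N)\Big\}\in(0,\infty).\tag{4}$$

For $N=2$, we call $G$ admissible if $t_*:=\max\{t:G(t)=0\}>0$.

Our main hypothesis is

$(f_G)$ $F(x,t)\le G(t)$ for a.e. $x$ and all $t$, where $G$ is admissible.

If $\gamma>2^*$, then $(f_2)$ and $(f_3)$ imply $(f_G)$ with $G=C\min\{|t|^\gamma,|t|^q\}$. Conversely, $(f_G)$ implies $(f_3)$ for some $\gamma$.

Define

$$I(u)=\int_0^{\|u\|}th(t)\,dt-\lambda\int_\Omega F(x,u)\,dx-\mu\int_\Omega pu\,dx\tag{5}$$

on $\mathcal K_\psi$, and $I=+\infty$ elsewhere. Under $(f_1)$ and $(f_2)$, for $p\in L^{q'}(\Omega)$, this Szulkin-type functional is coercive and satisfies the Palais–Smale condition, and its critical points solve (2) [1, Propositions 1–3]. It is weakly lower semicontinuous, so it has a global minimizer.

**Theorem 1** (see [12] and [13, Chapter 3]). *Let $I$ be a Szulkin-type functional satisfying the Palais–Smale condition. Its local minimizers are critical points. If a sphere $\Sigma$ separates $e_0$ from $e_1$ and $\max\{I(e_0),I(e_1)\}<\inf_\Sigma I$, then $I$ has a critical value not smaller than $\inf_\Sigma I$.*

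**Lemma 1** (sweeping). *Let $O$ be open, $s>0$, and let $g$ be locally bounded and lower semicontinuous on $O\times\mathbb R$. Let $u\in H^1_{\rm loc}(O)\cap C(O)$ satisfy $-s\Delta u\ge g(x,u)$. Then no $v\in C^2(O)$ with $-s\Delta v<g(x,v)$ touches $u$ from below.*

*Consequently, let $v_\sigma$, $\sigma_0\le\sigma\le\sigma_1$, be a continuous family of such functions, independent of $\sigma$ outside a compact subset of $O$. If $v_{\sigma_0}<u$, then $v_{\sigma_1}<u$.*

*Proof.* Near a touching point we would have $-\Delta(u-v)\ge c>0$, which is impossible at a minimum of $u-v$. The second assertion follows by considering the first $\sigma$ for which $v_\sigma<u$ fails. □

In the proofs we divide (2) by $h(0)$, and so assume that $h(0)=1$. For $N=2$ this affects the threshold only by a factor $1+o(1)$. Then $\Theta=\sqrt{2c_G}\,A$, where

$$\begin{aligned}A&=\lambda^{-(N-2)/4},& c_G&=\tfrac1N(2^*S_G)^{-(N-2)/2}&&(N\ge3),\\ A&=(\log\lambda)^{-1/2},& c_G&=2\pi t_*^2&&(N=2).\end{aligned}\tag{6}$$

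We denote by $z\in H_0^1(\Omega)$ the solution of $-\Delta z=p$, so that $\|z\|=\|p\|_*$. The ball $B_r$ is centred at $0$. Constants $C,c>0$ are independent of $\lambda$.

## 3. Existence of Three Solutions below the Threshold

Let the loads range over a bounded set $\mathcal Q\subset L^{q'}(\Omega)$, and let $\varrho=\sup_{p\in\mathcal Q}\|p\|_*>0$.

**Proposition 1.** *Assume $(f_1)$, $(f_2)$, and $(f_G)$, and let $0<\varepsilon<1$. Put $R=\sqrt{Nc_G}\,A$ if $N\ge3$, and $R=(1-\varepsilon/2)\sqrt{2c_G}\,A$ if $N=2$. If $\lambda$ is large, $p\in\mathcal Q$, and $\mu\varrho\le(1-\varepsilon)\Theta(\lambda)$, then $\mathcal B=\{\|u-\mu z\|\le R\}$ contains $0$ in its interior, $\inf_{\mathcal B}I\ge-1$, and $\inf_{\partial\mathcal B}I>0$.*

*Proof.* We have $\mu\|z\|<R$. For $u\in\mathcal B$ it follows that $\|u\|=O(A)$ and

$$I(u)\ge\tfrac12\|u-\mu z\|^2-(1-\varepsilon)^2c_GA^2-\lambda\int_\Omega F(x,u)\,dx-o(A^2).\tag{7}$$

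For fixed $\kappa>0$, the measure of $\{|u|>\kappa\}$ tends to zero uniformly on $\mathcal B$. Since $q<2^*$, the functions $z$ lie in a compact subset of $H_0^1$. Hence

$$\|\nabla u\|_{L^2(\{|u|>\kappa\})}\le R+\mu\|\nabla z\|_{L^2(\{|u|>\kappa\})}=(1+o(1))R.\tag{8}$$

Let $N\ge3$ and $0<\kappa<1$. The function $v=\min\{|u|,(|u|-\kappa^2)_+/(1-\kappa)\}$ equals $|u|$ where $|u|\ge\kappa$. By (8), $\|v\|\le(1+o(1))R/(1-\kappa)$. Moreover,

$$\int_\Omega G(u)\,dx\le S_G\|v\|^{2^*}+CR^{2^*}\sup_{0<t\le\kappa}t^{-2^*}G(t).$$

Since $\kappa$ is arbitrary and $\lambda S_GR^{2^*}=R^2/2^*$, we obtain $\lambda\int F\le R^2/2^*+o(A^2)$. The assertions follow from (7), because $R^2/2-R^2/2^*=c_GA^2$.

Let $N=2$, $\kappa=\varepsilon t_*/4$, and $v=(|u|-\kappa)_+$. Moser's inequality [14] states that $\int_\Omega\exp(4\pi v^2/\|v\|^2)\le C$ for $v\ne0$. Together with (8), it gives $|\{|u|>t_*\}|\le C\lambda^{-1-2c}$ for some $c>0$. By the Hölder and Sobolev inequalities,

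$$\lambda\int_\Omega F(x,u)\,dx\le C\lambda\int_{\{|u|>t_*\}}|u|^q\,dx\le C\lambda^{-c}=o(A^2).$$

The assertions again follow from (7). □

**Theorem 2.** *Assume $(f_1)$, $(f_2)$, and $(f_4)$. For all large $\lambda$ and all $p\in\mathcal Q$, inequality (2) has at least three solutions in each of the following cases:*

*(i) $(f_G)$ holds and $\mu\varrho\le(1-\varepsilon)\Theta(\lambda)$, where $\varepsilon\in(0,1)$ is fixed;*

*(ii) $(f_3)$ holds with $\gamma\le2^*$ and $\mu\varrho\le c\lambda^{-1/(\gamma-2)}$, where $c>0$ is small enough.*

*The norm of one solution tends to zero as $\lambda\to\infty$. The lower bound on $\lambda$ depends on $f$ only through the data in the hypotheses.*

*Proof.* In case (i), take $\mathcal B$ from Proposition 1. In case (ii), as in [1],

$$I(u)\ge\tfrac a2\|u\|^2-C\lambda\|u\|^\gamma-\mu\varrho\|u\|,$$

so a ball $\mathcal B$ about $0$ whose radius is a small multiple of $\lambda^{-1/(\gamma-2)}$ has the same three properties.

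Choose $e\in C_c^\infty$ supported in the ball of $(f_4)$, with $0\le e\le u_0$ and $e=u_0$ on all but a small part of that ball. Then $e\in\mathcal K_\psi$ and $\int F(x,e)\ge c>0$. Thus $I(e)<-1$ for large $\lambda$, and $e\notin\mathcal B$.

Since $I(0)=0$, a minimizer of $I$ on $\mathcal B$ is interior and has energy in $[-1,0]$. A global minimizer has energy below $-1$. Theorem 1, applied to $0$, $e$, and $\partial\mathcal B$, gives a third solution with positive energy. □

**Remark 2.** Suppose, in addition to $(f_1)$, $(f_2)$, and $(f_4)$, that $p\in L^\infty$ and $|F|\le C_0|t|^\gamma$ near zero. Then two solutions persist for $\mu\le c\lambda^{-1/(\gamma-2)}$, even if $\gamma>2^*$. Indeed, minimize $I$ under the constraint $|u|\le\sigma$, where $\sigma$ is a small multiple of $\lambda^{-1/(\gamma-2)}$. Comparison with the truncation at height $k$ gives

$$\int_{\{|u|>k\}}|\nabla u|^2\,dx\le C(\lambda\sigma^\gamma+\mu\sigma)\,|\{|u|>k\}|.$$

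Stampacchia's iteration yields $\|u\|_\infty\le C(\lambda\sigma^\gamma+\mu\sigma)^{1/2}\le\sigma/2$. So $u$ solves (2), and it is not a global minimizer. The examples below must therefore use the negative part of $F$.

## 4. Construction of Nonlinearities with a Prescribed Bound on the Primitive

We first choose a monotone family of functions, and then define the nonlinearity so that they are strict subsolutions. The difficulty is to keep its primitive below $G$ at every point.

**Definition 2.** A *bump* in an open set $\omega$ is a function $0\le d\in C_c^2(\omega)$ with $\Delta d=0$ on $\{d=0\}$. A *step* is a pair $(d,T)$, where $d$ is a bump and $T\in C^2(\mathbb R^N)$. A *ladder* over a base $\phi_0\in C^2(\omega)$ is a finite sequence of steps $(d_j,T_j)$. The $j$th step stands on $\phi_0+\sum_{i<j}d_i$. The *top* of the ladder is $\phi=\phi_0+\sum d_j$, and its *region* is $\{(x,t):\phi_0(x)\le t\le\phi(x)\}$.

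For example, the cube of a nonnegative test function is a bump. For $0\le y\le1$, put

$$P(y)=6y(1-y),\qquad Q(y)=\int_0^yP=3y^2-2y^3,$$

so that $y^2\le Q(y)\le1$. For a step $(d,T)$ standing on $\varphi$, let $Y=d\Delta T+2\nabla d\cdot\nabla T$, so that $dY=\operatorname{div}(d^2\nabla T)$. For $0\le\eta<1$, define

$$k_\eta(x,\varphi+yd)=-\Delta\varphi-y\Delta d+YP(y)-d|\nabla T|^2P(y)P'(y)+\eta\big(|\Delta\varphi+y\Delta d|+|Y|P(y)\big).\tag{9}$$

The right side is independent of $y$ where $d=0$. The formulas for consecutive steps agree because $P(0)=P(1)=0$. Hence $k_\eta$ is well defined and continuous on the region. Put $K_\eta(x,t)=\int_{\phi_0(x)}^tk_\eta(x,s)\,ds$. Then

$$K_0(x,\varphi+yd)-K_0(x,\varphi)=-yd\Delta\varphi-\tfrac{y^2}2d\Delta d+Q(y)\operatorname{div}(d^2\nabla T)-\tfrac12d^2|\nabla T|^2P(y)^2.\tag{10}$$

**Lemma 2.** *Let $u,g,s$ be as in Lemma 1, with $O=\omega$ and $|s-1|\le\eta$. Suppose that $g>k_\eta$ on the region of a ladder. If $u>\phi_0$, then $u>\phi$.*

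*Proof.* Let $V(\sigma)=(1+e^{-6\sigma})^{-1}$, so that $V'=P(V)$. For each step, the functions $v_\sigma=\varphi+d\,V(\sigma-T/\sqrt s)$, $-\infty\le\sigma\le\infty$, join $\varphi$ to $\varphi+d$. They satisfy

$$-s\Delta v_\sigma=-s(\Delta\varphi+V\Delta d)+\sqrt s\,YP(V)-d|\nabla T|^2P(V)P'(V)\le k_\eta(x,v_\sigma).$$

Apply Lemma 1 to the steps in turn. □

The next lemma is the main tool. It converts an integral inequality along a path into a pointwise bound on the primitive.

**Lemma 3.** *Let $\omega$ be a bounded domain, $\phi_0\in C^2(\overline\omega)$, and $\Gamma\in C(\overline\omega\times\mathbb R)$, with $\Gamma(x,\phi_0)>0$ on $\overline\omega$. Set*

$$\mathcal E(v)=\int_\omega\Big(\Gamma(x,\phi_0+v)+v\Delta\phi_0-\tfrac12|\nabla v|^2\Big)dx.$$

*Let $v_\sigma$, $0\le\sigma\le1$, be a nondecreasing path, continuous in $C^2$ and supported in a fixed compact subset of $\omega$. Assume that $v_0=0$ and $\mathcal E(v_\sigma)>0$ for all $\sigma$. Let $0\le W\in C_c(\omega)$ satisfy $\int W<\mathcal E(v_1)$.*

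*Then there is a ladder over $\phi_0$, with top $\phi\ge\phi_0+v_1$, such that for all small $\eta$,*

$$K_\eta<\Gamma\ \text{ on the closed region},\qquad\Gamma(x,\phi)-K_\eta(x,\phi)>W\ \text{ on }\overline\omega.$$

*Proof.* By compactness it suffices to treat $\eta=0$. Call $\Gamma-K_0$ the *reserve*, and call a ladder *good* if its reserve is positive on the closed region. The empty ladder is good. Integrating (10) with $y=1$ shows that the reserve $R_0(x)$ at the top $\phi$ of any ladder satisfies

$$\int_\omega R_0\,dx=\mathcal E(\phi-\phi_0).\tag{11}$$

*Claim.* Suppose that a ladder is good, $0\le W_0\in C_c(\omega)$, and $\int W_0<\int R_0$. Then it extends to a good ladder whose reserve at the top exceeds $W_0$, with an arbitrarily small change of the top in $C^2$.

The function $R_0-W_0$ is positive near $\partial\omega$ and has positive integral. Approximate it from below by a smooth function, cut this off near $\partial\omega$, and subtract a nonnegative test function. This gives $D\in C_c^\infty(\omega)$ with $\int D=0$ and $R_0-D>W_0$ on $\overline\omega$.

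Since $\omega$ is connected, $D=\operatorname{div}X$ for some $X\in C_c^\infty(\omega;\mathbb R^N)$. Take a smooth bump $\xi$ equal to $1$ on the support of $X$, a constant $\Lambda>\max|X|$, and put

$$d_i^\pm=\xi\sqrt{(\Lambda\pm X_i)/2},\qquad i=1,\dots,N.$$

Then $(d_i^+)^2-(d_i^-)^2=X_i$. Append the cycle of $2N$ steps

$$(n^{-2}d_i^\pm,\ \pm n^3x_i),$$

repeated $n$ times. Each step has $\operatorname{div}(d^2\nabla T)=O(1/n)$, and these divergences sum to $D/n$ over a cycle. The total height is $O(1/n)$ in $C^2$. Hence the first two terms of (10) contribute $O(1/n)$ in total, and the last term is nonpositive.

It follows that, during the cycle that starts after $j$ complete cycles, the reserve is at least $R_0-(j/n)D-o(1)$, uniformly as $n\to\infty$. Here $R_0-(j/n)D$ is a convex combination of the positive functions $R_0$ and $R_0-D$. The final reserve is $R_0-D+o(1)$. This proves the claim.

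Now let $\xi$ be a smooth bump that is positive on a compact set containing the supports of all $v_\sigma$. Replace $v_\sigma$ by $v_\sigma+\epsilon\sigma\xi$, with $\epsilon$ small. The hypotheses persist, and all increments of the path are now bumps supported in $S=\operatorname{supp}\xi$.

Choose $\kappa>0$ and $0\le W_0\in C_c(\omega)$ with $W_0\ge\kappa$ on $S$ and $\int W_0<\min_\sigma\mathcal E(v_\sigma)$. Divide the path into increments $d$ so small that a step $(d,0)$ changes the reserve by less than $\kappa$ whenever it stands within $C^2$ distance $1$ of some $\phi_0+v_\sigma$. Such a step changes nothing outside $S$.

Apply the claim with $W_0$, append the first increment, and repeat. By (11), the claim remains applicable if its changes of the top are small enough. After the last increment, apply the claim with $W$. □

Lemma 3 gives no bound on $k_\eta$, so we use it only at fixed scales. The passage from scale $1$ to scale $\lambda^{-1/2}$ is made by one explicit step. Assume that $0\in\Omega$, and put

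$$\rho=\lambda^{-1/2},\qquad r=(\rho^2+|x|^2)^{1/2},\qquad\ell=1+\log\frac{1+\operatorname{diam}\Omega}{r}.$$

Define

$$\begin{aligned}Z&=(\rho/r)^{(N-2)/2+1/8},&\Xi&=(\rho/r)^{1/8}r^{-2}&&(N\ge3),\\ Z&=A\ell^{2/5}+A^2\ell,&\Xi&=A(\ell^{-6/5}r^{-2}+\rho^2r^{-4})&&(N=2),\end{aligned}$$

and let $E=Z^2+Z|\Delta Z|$.

**Lemma 4.** *For large $\lambda$, we have $Z\le C$ in $\Omega$, and $Z=O(A)$ in $C^2$ outside any fixed neighbourhood of $0$. Moreover,*

$$\Xi\le Cr^{-2},\qquad\int_\Omega\Xi\to0,\qquad E\le CA^2r^{-N},\qquad\int_\Omega E\le CA^2,\tag{12}$$

$$A+Z+|\Delta Z|+A^2Z^{-1}+A^4r^{2-2N}Z^{-3}\le C\,\Xi.\tag{13}$$

*Proof.* For $N\ge3$, all assertions follow from $A=\rho^{(N-2)/2}$, $|\Delta Z|\le CZr^{-2}$, and

$$Z^2r^{-2}=A^2(\rho/r)^{1/4}r^{-N},\qquad A^2Z^{-1}\le C\rho^{3/8},\qquad A^4r^{2-2N}Z^{-3}=(\rho/r)^{(N-2)/2-3/8}r^{-2}.$$

For $N=2$, we have $1\le\ell\le CA^{-2}$, $|\nabla\ell|\le1/r$, and $\Delta\ell=-2\rho^2r^{-4}$. Therefore

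$$A\ell^{2/5}\le Z\le CA\ell^{1/2},\qquad|\Delta Z|\le CA(\ell^{-8/5}r^{-2}+\ell^{-1/2}\rho^2r^{-4}),$$

and $E\le CA^2(\ell^{-11/10}r^{-2}+\rho^2r^{-4})$. It remains to note that $\int_{\mathbb R^2}\rho^2r^{-4}=\pi$ and that $\int_\Omega\ell^{-\nu}r^{-2}\le C_\nu$ for $\nu>1$. □

Given $0<t_1<t_2$, fix $\Psi\in C^2(\mathbb R^N)$ with $t_1\le\Psi\le t_2$ on $B_1$ and

$$\Psi(x)=t_1(2-|x|)_+^{N+1}\qquad\text{for }|x|\ge1.\tag{14}$$

Direct calculation gives $\Delta\Psi\ge0$ for $|x|\ge1$.

**Proposition 2.** *Let $G$ be admissible. Let $p$ be positive and Hölder continuous on $\overline\Omega$, with $\frac12\|p\|_*^2>c_G$. There are constants $\eta\in(0,1)$, $L,C>0$, $0<t_1<t_2<M$, and a continuous function $\zeta\ge0$, supported in $(0,M)$, positive on $[t_1,t_2]$, and nonincreasing on $[t_1,\infty)$, with the following property.*

*For every large $\lambda$ there are a continuous $f^0_\lambda:\Omega\times\mathbb R\to\mathbb R$, vanishing for $t\notin(0,M)$, and a function $\phi>0$ on $\Omega$, such that:*

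*(a) $\int_0^t\zeta\le G(t)$ and $\int_0^t(f_\lambda^0(x,s)+\zeta(s))\,ds\le G(t)$ for all $x,t$.*

*(b) $\lambda|f^0_\lambda(x,t)|\le C\,\Xi(x)$.*

*(c) $f_\lambda^0(x,\cdot)$ is nonnegative and nonincreasing on $[\phi(x),\infty)$, and $\phi\ge t_2$ on $B_{2L\rho}$.*

*(d) If $|s-1|\le\eta$, $\mu>A$, and $0\le u\in H^1(\Omega)\cap C(\overline\Omega)$ satisfies $-s\Delta u\ge\lambda f_\lambda^0(x,u)+\mu p$, then $u>\phi$ in $\Omega$.*

*(e) If $0<s\le2$ and $\nu\ge L\rho$, then $v=\Psi(\cdot/\nu)$ satisfies $-s\Delta v\le\lambda\mathbf 1_{B_\nu}\zeta(v)$.*

*Proof.* Choose $c_G<c_1<c_2<\frac12\|z\|^2$ and then $\theta\in(0,\frac14)$ such that

$$(1-\theta)^{2-N}c_G<c_1,\qquad\tfrac12(1-\theta)^2\|z\|^2>c_2.$$

If $N=2$, choose $t_*<t_1<t_2<t_3$ with $2\pi t_3^2<c_1$. If $N\ge3$, symmetrization and mollification give a nonzero, radially nonincreasing $U\in C_c^\infty(\mathbb R^N)$ with

$$\int G(U)\,dx\ge(1-\theta)S_G\|\nabla U\|_{L^2}^{2^*}.\tag{15}$$

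In that case choose $0<t_1<t_2<U(0)$ with $G(t_1)>0$.

In both cases $G(t_1)>0$, so we can choose a compactly supported $\zeta$ as in the statement with $\int_0^t\zeta\le\theta G(t)$. Then (e) holds if $L^2\min_{[t_1,t_2]}\zeta\ge2\|\Delta\Psi\|_\infty$.

Fix $B_{2r_0}\Subset\Omega$, a smooth radial bump $\xi\le1$ in $B_{2r_0}$ equal to $1$ on $B_{r_0}$, and a radial $0\le m\in C_c(B_{r_0})$ with $\int m=1$. Put $\xi_0(x)=\xi(2x)$.

*Step 1: the lower ladder.* Take $0\le v\in C_c^\infty(\Omega)$ close to $(1-\theta)z$ in $H_0^1$. Take a domain $\omega\Subset\Omega$ containing $\overline B_{2r_0}$ and $\operatorname{supp}v$. For the base $\theta z$ and $\Gamma=p(x)(t-\frac34\theta z)$, we have

$$\mathcal E(\sigma v)>\sigma(1-\theta)\int_\Omega pv\,dx-\tfrac{\sigma^2}2\|v\|^2.$$

The right side is concave in $\sigma$, vanishes at $0$, and exceeds $c_2$ at $1$. Apply Lemma 3 with $W=c_2m$, and multiply the base and all bumps by $A$. This multiplies $k_\eta$ by $A$ and $K_\eta$ by $A^2$ at corresponding points.

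We obtain a ladder over $\phi_0=A\theta z$, with $k_\eta=O(A)$ and top $\phi^{(1)}=O(A)$ in $C^2(\overline\omega)$. For this ladder and its extensions, write

$$\mathcal R(x,t)=Ap(x)\big(t-\tfrac34\phi_0(x)\big)-K_\eta(x,t).$$

For some $\kappa>0$ and all small $\eta$, we have $\mathcal R>0$ on the region, and

$$\mathcal R(x,\phi^{(1)})\ge A^2(c_2m+\kappa)\qquad\text{on }\overline\omega.\tag{16}$$

*Step 2: the upper ladder.* For small $\eta$ and large $\lambda$, we construct a ladder in $B_{2r_0}$ over the base $0$, with top $H$, and a radial $0\le W_\lambda\in C_c(B_{r_0})$, such that

$$K_\eta(x,t)\le W_\lambda(x)+(1-\theta)\lambda G(t)+o(A^2),\qquad\int W_\lambda\le c_1A^2,\qquad H\ge t_2\text{ on }B_{2L\rho},\tag{17}$$

$$|k_\eta|\le C\,\Xi,\qquad H\le CZ,\qquad AH\le o(1)Z^2,\qquad W_\lambda\le C\min\{A^2r^{-N},Z\,\Xi\}.\tag{18}$$

Let $N=2$. Use the single step $(H,0)$, with

$$H=2t_3A^2\xi\ell,\qquad W_\lambda=(c_1/\pi)A^2\xi_0\rho^2r^{-4}.$$

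Then $K_\eta\le\frac{1+\eta}2H|\Delta H|$. We have $H\le t_3+o(1)$ everywhere, and $H=t_3+o(1)$ on $B_{2L\rho}$. Also $|\Delta H|=4t_3A^2\rho^2r^{-4}$ on $B_{r_0}$, and $H=O(A^2)$ in $C^2$ outside $B_{r_0/2}$. These facts give (17). They also give (18), since

$$Z^2\ge(A\ell^{2/5})^{5/3}(A^2\ell)^{1/3}=A^{7/3}\ell.$$

Let $N\ge3$. Follow the segment from $0$ to $U(\cdot/\nu_0)$, and then the dilations $U(\cdot/\nu)$, $\nu_0\le\nu\le\nu_1$. Choose $\nu_0$ so small that $\frac12\|\nabla[U(\cdot/\nu_0)]\|_{L^2}^2<c_G$, and $\nu_1$ so large that $U(\cdot/\nu_1)\ge t_2$ on $B_{2L}$. This path is nondecreasing. Since (15) is invariant under dilation, every $v$ on it satisfies

$$\int\Big(\tfrac12|\nabla v|^2-(1-\theta)G(v)\Big)dx\le\max_{t\ge0}\Big(\tfrac12t^2-(1-\theta)^2S_Gt^{2^*}\Big)=(1-\theta)^{2-N}c_G.$$

Let $\omega'$ be a ball about $0$ containing all the supports. Choose a radial $0\le W_1\in C_c(\mathbb R^N)$, positive on $\overline{\omega'}$, with

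$$(1-\theta)^{2-N}c_G<\int_{\omega'}W_1\le\int_{\mathbb R^N}W_1\le c_1.$$

Apply Lemma 3 on $\omega'$, with base $0$, $\Gamma=W_1(x)+(1-\theta)G(t)$, and $W=0$. Then replace $x$ by $x/\rho$, which multiplies $k_\eta$ and $K_\eta$ by $\lambda$. With $W_\lambda=\lambda W_1(x/\rho)$, we get (17). All these functions vanish outside a ball $B_{C\rho}$. On that ball $Z$ is comparable to $1$, while $\Xi$ and $A^2r^{-N}$ are comparable to $\lambda$. This gives (18).

Fix $\eta$ small enough for Steps 1 and 2, and such that $\frac{1+\eta}{1-\eta}c_1<c_2$.

*Step 3: the connecting step.* We shall choose a large $C_1$ and then a small $\beta\in(0,1)$, both independent of $\lambda$. Put

$$J=W_\lambda+C_1\beta\xi_0E,\qquad D=\frac1{1-\eta}\Big(m\int J\,dx-J\Big).$$

By (12) and (17), for small $\beta$,

$$D+\eta|D|\le c_2A^2m-J.\tag{19}$$

The function $D$ is continuous and radial, is supported in $B_{r_0}$, and has integral zero. Hence

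$$X(x)=\frac{x}{|x|^N}\int_0^{|x|}D(t)t^{N-1}dt$$

is a $C^1$ field supported in $B_{r_0}$, with $\operatorname{div}X=D$. Let $d=\beta\xi Z$, and let $T$ be a radial function with $\nabla T=X/(\beta Z)^2$. Then $dY=\operatorname{div}(d^2\nabla T)=D$.

Place the step $(d,T)$ on $\phi^{(1)}$, and place the steps of the upper ladder on $\phi^{(2)}=\phi^{(1)}+d$. Let $\phi=\phi^{(2)}+H$ be the resulting top. We claim that, on the whole region,

$$\mathcal R(x,t)+(1-\theta)\lambda G(t)>0,\qquad|k_\eta(x,t)|\le C\,\Xi(x).\tag{20}$$

Only $x\in B_{2r_0}$ and $t\ge\phi^{(1)}$ need attention. By (9), (10), and (19), the increase of $K_\eta$ up to level $y$ of the connecting step is at most

$$2yd|\Delta\phi^{(1)}|+y^2d|\Delta d|+Q(y)(c_2A^2m-J).$$

The first two terms are bounded by $C'\beta(A^2+y^2\xi_0E)$, where $C'$ denotes a constant independent of $\beta$, $C_1$, and $\lambda$. On $B_{r_0/2}$ this follows from $2yAZ\le A^2+y^2Z^2$. Elsewhere it follows from $Z=O(A)$ in $C^2$. Using (16) and $y^2\le Q(y)\le1$, we obtain

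$$\mathcal R(x,\phi^{(1)}+yd)\ge(\kappa-C'\beta)A^2+Q(y)\big(W_\lambda+(C_1-C')\beta\xi_0E\big).\tag{21}$$

Moving the base of the upper ladder from $0$ to $\phi^{(2)}$ changes (9) by at most $2|\Delta\phi^{(2)}|$. By (18), it changes the increase of $K_\eta$ by at most

$$2H|\Delta\phi^{(2)}|\le CAH+2H|\Delta d|\le(C'\beta+o(1))(A^2+\xi_0E).$$

Since $G$ is nondecreasing on $[0,\infty)$, (17) and (21) show that on the upper ladder

$$\mathcal R+(1-\theta)\lambda G\ge(\kappa-2C'\beta-o(1))A^2+\big((C_1-2C')\beta-o(1)\big)\xi_0E.$$

Take $C_1=2C'+1$ and then $\beta$ small. The first assertion of (20) follows.

For the second assertion, note that $|D|\le CA^2\rho^{-N}$ and $\int|D|\le CA^2$. Thus $|X|\le CA^2r^{1-N}$. By (13) and (18), on $B_{r_0}$,

$$|Y|=|D|/d\le C\,\Xi,\qquad d|\nabla T|^2\le CA^4r^{2-2N}Z^{-3}\le C\,\Xi.$$

Both quantities vanish outside $B_{r_0}$. Also $|\Delta\phi^{(1)}|+|\Delta d|\le C\,\Xi$. Together with Steps 1 and 2, this proves (20).

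*Step 4: the nonlinearity.* For $t\le\phi(x)$, define

$$g(x,t)=\begin{cases}-(1-\theta-\theta\eta)Ap(x)\,t_+/\phi_0(x),&t\le\phi_0(x),\\ k_\eta(x,t)-Ap(x),&\phi_0(x)\le t\le\phi(x).\end{cases}$$

This function is continuous, because $k_\eta(x,\phi_0)=(1+\eta)\theta Ap$. It is nonpositive for $t\le\phi_0$. Since $\theta(1+\eta)\le\frac12$, on the region of the ladder we have

$$\int_0^tg(x,s)\,ds\le-\mathcal R(x,t)<(1-\theta)\lambda G(t).\tag{22}$$

For a large $n$, depending on $\lambda$, set

$$\lambda f^0_\lambda(x,t)=\begin{cases}\max\{g(x,t),\,n(t-\phi(x))\},&t\le\phi(x),\\ \big(g(x,\phi(x))-n(t-\phi(x))\big)_+,&t\ge\phi(x).\end{cases}$$

This function is continuous and satisfies (b) and (c). It vanishes for $t\le0$ and for $t\ge\phi+1$. Since $\phi\le C$, we can choose $M$ independently of $\lambda$.

If $x\notin\omega$ or $t\le\phi_0(x)$, then $f_\lambda^0\le0$. In the remaining cases the modification changes the primitive by $O(1/n)$, while (22) is strict on a compact set. Hence $\int_0^tf_\lambda^0\le(1-\theta)G(t)$ for large $n$, which gives (a).

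Finally, let $u$ be as in (d). For $t\le\phi_0$,

$$\lambda f_\lambda^0+\mu p>(1+\eta)\theta Ap\ge-s\Delta\phi_0.$$

Testing with $(\phi_0-u)_+\in H_0^1(\Omega)$ gives $u\ge\phi_0$, and Lemma 1 gives $u>\phi_0$. On the ladder we have $\lambda f^0_\lambda+\mu p>k_\eta$. Lemma 2 now proves (d). □

## 5. Loss of Multiplicity above the Threshold

In this section $p$ is positive and Hölder continuous on $\overline\Omega$.

**Lemma 5.** *Let $f=f^0(x,t)+\mathbf 1_B(x)\zeta(t)$, where $B\Subset\Omega$ is a ball, $f^0$ is a bounded Carathéodory function, and $\zeta\ge0$ is continuous. Suppose that $f^0$ and $\zeta$ vanish for $t\notin(0,M)$, that $\psi\ge M+1$, and that $\mu\|z\|_\infty\le a/2$. Then every solution of (2) belongs to $C(\overline\Omega)$ and satisfies*

$$0\le u\le M+\tfrac12,\qquad-s\Delta u=\lambda f(x,u)+\mu p,\qquad s=h(\|u\|).\tag{23}$$

*If $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, and $\chi=1$ on $B$, then*

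$$\|u\|^2\le(M+1)\|\chi\|\,\|u\|+\frac{M+1}a\int_\Omega\Big(\lambda\sup_t|f^0(x,t)|+\mu p\Big)dx.\tag{24}$$

*Proof.* Taking $v=\min\{u,M+\mu z/s\}$ in (2) gives $u\le M+\mu z/s\le M+\frac12$. Thus the obstacle is inactive and the equation holds. Its right side is bounded, so $u\in C(\overline\Omega)$. Testing with the negative part of $u$ gives $u\ge0$.

To obtain (24), test with $u-(M+1)\chi$. This function is negative on $B$ and is at most $M+1$ in absolute value. □

**Theorem 3.** *Assume $(h_4)$. Let $G$ be admissible, let $p$ be positive and Hölder continuous on $\overline\Omega$, and let $\varepsilon>0$. There are $M,\mu_0,\lambda_0>0$ and a uniformly bounded family $(f_\lambda)_{\lambda\ge\lambda_0}$ such that the following hold for every obstacle $\psi\ge M+1$.*

*(i) The functions $f_\lambda$ satisfy $(f_1)$, $(f_2)$, $(f_G)$, and $(f_4)$, with data independent of $\lambda$.*

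*(ii) If $\mu\le\mu_0$ and $\mu\|p\|_*\ge(1+\varepsilon)\Theta(\lambda)$, then (2) with $f=f_\lambda$ has exactly one solution.*

*Proof.* Multiplying $p$ by a constant, we may assume that $\|p\|_*=(1+\varepsilon/2)\sqrt{2c_G}$. Then Proposition 2 applies, and the condition in (ii) implies $\mu>A$. Put

$$f_\lambda=f_\lambda^0+\mathbf 1_{B_\delta}\zeta,\qquad B_{2\delta}\Subset\Omega.$$

Points have zero capacity for $N\ge2$, so $\|\chi\|$ in (24) can be made arbitrarily small by decreasing $\delta$. By (b), (12), and (24), we can therefore fix $\delta$, $\mu_0$, and $\lambda_0$ so that every solution satisfies $|h(\|u\|)-1|\le\eta$.

By (b) and (12), $|f^0_\lambda|\le C\rho^2/r^2\le C$. This gives uniform boundedness, and (a) gives $(f_G)$. On a fixed closed ball in $B_\delta\setminus\{0\}$, the primitive of $f_\lambda$ at $t_2$ is at least $\int_0^{t_2}\zeta-C/\lambda$. After increasing $\lambda_0$, this gives $(f_4)$ and proves (i).

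Let $u$ be any solution. By (23) and (d), $u>\phi$. By (c), it follows that

$$-s\Delta u\ge\lambda\mathbf 1_{B_\delta}\zeta(u)+\mu p,\qquad u>\Psi(\cdot/(L\rho)).$$

By (e), we can sweep with $\Psi(\cdot/\nu)$, $L\rho\le\nu\le\delta$. We obtain $u>t_1$ on $B_\delta$.

Thus, at each $x$, the values of all solutions lie in an interval on which $f_\lambda(x,\cdot)$ is nonincreasing. For two solutions $u_1,u_2$, with $s_i=h(\|u_i\|)$, equation (23) gives

$$0\ge\int_\Omega(s_1\nabla u_1-s_2\nabla u_2)\cdot\nabla(u_1-u_2)\,dx\ge\big(s_1\|u_1\|-s_2\|u_2\|\big)\big(\|u_1\|-\|u_2\|\big).\tag{25}$$

By $(h_4)$, the norms are equal. Hence $s_1=s_2$, and the first inequality gives $u_1=u_2$. A solution exists because $I$ has a global minimizer. □

By Theorem 2, the same $f_\lambda$ admits three solutions when $\lambda$ is large and $\mu\|p\|_*\le(1-\varepsilon)\Theta(\lambda)$. So neither the order nor the constant in (3) can be improved uniformly over the class. The next result shows that the order in Theorem 2(ii) is also optimal.

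**Theorem 4.** *Assume $(h_4)$. Let $\gamma>2$, $\psi\ge4$, $B_{2\delta}\Subset\Omega$, and*

$$f(x,t)=\mathbf 1_{B_\delta}(x)\min\{t_+^{\gamma-1},1,(3-t)_+\}.$$

*Then $(f_1)$–$(f_4)$ hold. For every positive Hölder continuous $p$ on $\overline\Omega$, there are $C,\mu_0>0$ such that (2) has exactly one solution whenever $C\lambda^{-1/(\gamma-2)}\le\mu\le\mu_0$.*

*Proof.* The hypotheses hold with $q=2$ and $u_0=1$. Apply Lemma 5 with $f^0=0$ and $M=3$. Every solution is positive, and $s$ is bounded independently of $\lambda$.

Take $\Psi$ with $t_1=1$ and $t_2=2$, and put $v_\sigma=\sigma\Psi(\cdot/\delta)$ for $0\le\sigma\le1$. Outside $B_\delta$ we have $-s\Delta v_\sigma\le0<\mu p$. Inside $B_\delta$,

$$-s\Delta v_\sigma\le C_2\sigma<\lambda\sigma^{\gamma-1}+\mu\min p\le\lambda f(x,v_\sigma)+\mu p.$$

The strict inequality is clear if $\lambda\sigma^{\gamma-2}\ge C_2$. Otherwise it follows from the lower bound on $\mu$, if $C$ is large. Lemma 1 gives $u>1$ on $B_\delta$. Since $f(x,\cdot)$ is nonincreasing on $[1,\infty)$, (25) proves uniqueness. □

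The nonlinearity in Theorem 3 depends on $\lambda$. We finish by showing that a single nonlinearity can remove the small solution of Theorem 2, along a sequence of parameters, at any prescribed rate larger than $\Theta$.

**Theorem 5.** *Let $G$ be admissible and $p\equiv1$. Suppose that $\mu(\lambda)\to0$ and $\mu(\lambda)/\Theta(\lambda)\to\infty$. There are a bounded $f$, constants $M,c>0$, and a sequence $\lambda_j\to\infty$ with the following property. For every $\psi\ge M+1$, conditions $(f_1)$, $(f_2)$, $(f_G)$, and $(f_4)$ hold, and every solution of (2) with parameters $(\lambda_j,\mu(\lambda_j))$ satisfies $\|u\|\ge c$.*

*Proof.* Apply Proposition 2 on the unit ball with a sufficiently large constant load $p_0$. Let $B_{6\delta}\Subset\Omega$, and let $e_1,e_2$ be the first two coordinate vectors. For $j\ge1$, let $\omega_j$ be the ball with centre $x_j=2^{-j}\delta e_1$ and radius $\delta_j=2^{-j-2}\delta$. The closures of these balls have disjoint projections on the first axis.

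Choose $\lambda_j\to\infty$ so large that Proposition 2 applies at $\lambda_j'=\delta_j^2\lambda_j$, that $\mu(\lambda_j)$ is small enough for Lemma 5, and that

$$\delta_j^2\mu(\lambda_j)>p_0A(\lambda_j'),\qquad2L\lambda_j^{-1/2}<\delta_j.$$

Set

$$f(x,t)=\mathbf 1_{B_{6\delta}}(x)\zeta(t)+\sum_j\mathbf 1_{\omega_j}(x)\,f^0_{\lambda_j'}\big((x-x_j)/\delta_j,t\big).$$

This function is bounded and satisfies $(f_1)$, $(f_2)$, and $(f_G)$. It satisfies $(f_4)$ on a ball in $B_{6\delta}$ that misses all the $\omega_j$.

Let $u$ be a solution with the $j$th parameters. If $|h(\|u\|)-1|>\eta$, then $\|u\|\ge c$ by continuity of $h$. Otherwise, apply (d) and (c) to $u(x_j+\delta_j\,\cdot)$. They show that $u>t_2$ on the ball of radius $2L\lambda_j^{-1/2}$ about $x_j$, and that

$$-s\Delta u\ge\lambda_j\zeta(u)+\mu(\lambda_j)\qquad\text{in }O=B_{6\delta}\setminus\overline{\textstyle\bigcup_{i\ne j}\omega_i}.$$

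In particular, $u>0$ in $O$.

Sweep with $\Psi((x-\bar x)/\nu)$. First keep $\nu=L\lambda_j^{-1/2}$ and move $\bar x$ along the segment from $x_j$ to $x_j+3\delta e_2$. Then increase $\nu$ to $\delta$. The supports remain in a compact subset of $O$. By (e) and Lemma 1, $u>t_1$ on a ball of radius $\delta$. The Poincaré inequality gives $\|u\|\ge c$. □

We do not know whether the conclusion of Theorem 5 can be strengthened to uniqueness for a single $f$.
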